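\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
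\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bU}{\mathbf U}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar\sigma}
\DeclareMathOperator{\Ham}{Ham}
\DeclareMathOperator{\dist}{dist}

\title{The resolution limit for clustering\\ many intersecting subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Points near the intersection of two subspaces cannot be labeled reliably, and each additional subspace can bring new intersections. We determine how far this effect can accumulate. We observe $N$ points, with Gaussian noise of level $\sigma$, from an equally weighted mixture on $K$ affine subspaces of fixed dimension $d$ in $\R^D$. The subspaces are pairwise $\Delta$-separated but otherwise arbitrary. Each latent law lives in the unit ball and gives mass $O(u^{d-1+\rho})$ to balls of radius $u$, where $0<\rho\le1$. Let $D$ be fixed, let $N\ge CK\log K$, and let $K$ range up to a constant fraction of its largest possible value. We show that the minimax misclassification rate is
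\[
 \min\bigl\{1,\;K_*^{1-\rho/(d+1)}(\sigma/\Delta)^\rho\bigr\},
 \qquad K_*=\min\{K,\Delta^{-(d+1)}\},
\]
up to a factor $\sigma^{-o(1)}$ and an additive term exponentially small in $N/K$. A polynomial-time hypergraph algorithm that knows $K$, $\Delta$ and $\sigma$ attains it. The rate saturates in $K$, so the critical separation for many subspaces is $\sigma^{\rho/(d+1)+o(1)}$. With an exhaustive-search estimator, the same threshold governs almost exact recovery in every ambient dimension, provided that $\log K\le\sigma^{-o(1)}$ and $N\gg KD\log(1/\sigma)$. The main tool is a bound on the overlap of separated subspaces whose constants do not depend on $D$.
\end{abstract}

\tableofcontents

\section{Introduction}

In subspace clustering, noisy observations lie near a union of unknown low-dimensional subspaces, and one must decide which observations come from the same subspace. Alaluusua, Avrachenkov, Vinay Kumar and Leskel\"a \cite{AAKL} computed the statistical cost of a single intersection. For two lines in the plane whose latent law puts mass of order $u^\rho$ within distance $u$ of the crossing, a fraction of order $\sigma^\rho$ of the labels is lost.

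We ask what happens when there are many subspaces in arbitrary position. Adding up the pairwise costs gives a bound that grows linearly in the number $K$ of subspaces. This bound is of little use for rich arrangements, since $\R^D$ has room for about $\Delta^{-(d+1)(D-d)}$ affine subspaces of dimension $d$ at mutual distance $\Delta$. It leaves open whether a carefully designed arrangement in high dimension can cover each of its members with intersections.

We show that the cost stops growing at $K=\Delta^{-(d+1)}$, which is the number of separated hyperplanes that fit in $\R^{d+1}$. Up to lower-order factors, further subspaces and further ambient dimensions create no further ambiguity. For lines with bounded latent densities in any fixed dimension, separation $\sigma^{1/2-\eps}$ suffices to cluster any number of lines from $O(\log K)$ points per line, while separation $\sigma^{1/2}$ does not suffice for any sample size.

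\subsection{Statistical model}

Fix integers $1\le d<D$. A \emph{flat} is a $d$-dimensional affine subspace of $\R^D$, and $\cA$ denotes the set of flats that meet the closed ball $\Ball(0,2)$. Write the nearest-point projection onto a flat $S$ as $\pi_S(x)=a_S+P_Sx$, and define the metric
\[
 \delta(S,T)=|a_S-a_T|+\|P_S-P_T\|_{\rm op}.
\]
Then
\begin{equation}\label{eq:lip}
 |\dist(x,S)-\dist(x,T)|\le\delta(S,T)\qquad\text{for }|x|\le1.
\end{equation}
Let $K\ge2$, let $S_1,\dots,S_K$ be flats, and let $\nu_k$ be a probability measure on $S_k\cap\Ball(0,1)$. We observe the independent points
\begin{equation}\label{eq:model}
 X_i=U_i+\sigma Y_i,\qquad i=1,\dots,N,
\end{equation}
where the label $Z_i$ is uniform on $[K]$, the latent point $U_i$ has law $\nu_{Z_i}$, and $Y_i\sim N(0,I_D)$ is independent of $(Z_i,U_i)$. The flats and the latent laws are unknown. We make two assumptions.

\begin{assumption}[Separation]\label{ass:sep}
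For some $\Delta\in(0,1]$, we have $\delta(S_k,S_l)\ge\Delta$ whenever $k\ne l$.
\end{assumption}

This only prevents two flats from nearly coinciding. They may be parallel or skew, or they may intersect in dimension $d-1$.

\begin{assumption}[Upper $\rho$-regularity]\label{ass:reg}
For some $\rho\in(0,1]$ and $A<\infty$, every $\nu_k$ satisfies
\[
 \nu_k(\Ball(x,u))\le Au^{d-1+\rho}\qquad\text{for all }x\in\R^D,\ u>0.
\]
\end{assumption}

For $d=1$ this is the regularity condition of \cite{AAKL}, and for $\rho=1$ it says that $\nu_k$ has a bounded density on $S_k$. When $\rho<1$, the laws may be singular and may concentrate along many intersections at once. They need not be symmetric or equal to each other.

We regard $d$, $\rho$ and $A$ as fixed, while $K,\Delta,D,\sigma$ may vary with $N$. The class of all $(S_k,\nu_k)_{k\le K}$ satisfying both assumptions is denoted by $\cP$. Our results are expressed through the function
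\begin{equation}\label{eq:psi}
 \psi(r)=K_*^{\,1-\rho/(d+1)}\Bigl(\frac r\Delta\Bigr)^{\rho},
 \qquad K_*=K\wedge\Delta^{-(d+1)}.
\end{equation}
For bounded $K$ and constant $\Delta$, we have $\psi(\sigma)\asymp\sigma^\rho$, as in \cite{AAKL}. For $K\gtrsim\Delta^{-(d+1)}$, we have $\psi(\sigma)\asymp\sigma^\rho/\Delta^{d+1}$.

\subsection{Related work}

The closest statistical work is \cite{AAKL}, where a spectral method on nearly collinear triples reaches the two-line threshold up to polylogarithmic factors. Affinities built from tuples go back to \cite{Agarwal,ChenLerman}. Sparse and thresholding-based subspace clustering \cite{HB,SEC} can handle many linear subspaces, but their guarantees ask for small pairwise affinities and well-spread latent points. Geometric $\ell_p$ minimization is studied in \cite{LZ}, and minimax questions for intersecting manifolds in \cite{ChenLi}. Sum-of-squares methods \cite{ABBKS,BK,BKRTV} avoid affinity conditions and allow $d$ to grow, at the price of a separation requirement and a running time that deteriorate quickly with the number of components. We treat the complementary regime of fixed $d$ and large $K$. For spherical Gaussian mixtures, which correspond to $d=0$, the separation needed to learn many components is well understood \cite{RV}. Intersections play no role there.

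Our estimators are variants of classical ones. The first is a deterministic form of sequential RANSAC \cite{FB}, which is analyzed for noiseless subspace clustering in \cite{AW}. The second minimizes the $K$-flats objective \cite{BM}, whose global optimum is studied for low-rank Gaussian mixtures in \cite{LWB}. In both we force the fitted flats to be separated.

On the geometric side, the closest work is that of Guth, Solomon and Wang \cite{GSW}, who proved sharp incidence estimates for well-spaced tubes in $\R^2$ and $\R^3$ by Fourier analysis. Their estimates give our overlap bound for lines in these two dimensions, when the laws are uniform and the family has maximal size. Our proof is instead an entropy version of Bourgain's bush argument \cite{Bourgain}, iterated over many scales. Submodularity has been used for related multiscale projection problems by B\'enard and He \cite{BH}. We also use the standard passage to a uniformly branching tree (see \cite{KS}) and, in the lower bound, a ubiquity argument from Diophantine approximation (see \cite{DRV}).

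\subsection{Contributions}

Under Assumptions~\ref{ass:sep} and~\ref{ass:reg}, we prove the following.
\begin{enumerate}
\item Every estimator misclassifies a fraction $\gtrsim\psi(\sigma)\wedge1$ of the points for some arrangement, provided that $N\ge2K$, that $A$ exceeds a constant depending on $d$, and that $K$ is within the packing range \eqref{eq:range} (Theorem~\ref{thm:lower}).

\item For every arrangement in every ambient dimension, the latent mass within distance $r$ of a wrong flat is at most $Cr^{-\eps}(\log 2K)^C\psi(r)$ (Theorem~\ref{thm:overlap}). This is the central result of the paper.

\item Given $N\ge CK\log K$ points, a polynomial-time algorithm matches the lower bound up to a factor $\sigma^{-o(1)}$ and an exponentially small term, as long as $D\le\sigma^{-o(1)}$ (Theorem~\ref{thm:greedy}).

\item For arbitrary $D$, a least squares estimator reaches the threshold for almost exact recovery up to a factor $\sigma^{-o(1)}$, provided that $\log K\le\sigma^{-o(1)}$ and $N\gg KD\log(1/\sigma)$ (Theorem~\ref{thm:ls}). This estimator is not computationally efficient.
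\end{enumerate}
Both estimators take $K$, $\Delta$ and $\sigma$ as inputs. The results address, in the minimax sense and for fixed $d$, the question raised in \cite{AAKL} of extending the two-line theory to general subspace models. We do not know whether the factors $\sigma^{-o(1)}$ can be made polylogarithmic.

\paragraph{Notation.}
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,\rho,A$ and, where it appears, $\eps$. In particular, they never depend on $D$. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants, $a\ll b$ means $a/b\to0$, and $a\wedge b=\min\{a,b\}$. Boldface letters collect the $N$ sample variables. For an affine map $h$ on $\R^d$ and a cube $Q$, we write $\|h\|_Q=\sup_{t\in Q}|h(t)|$ and $\|h\|=\|h\|_{[0,1]^d}$. Shannon entropy and mutual information are denoted by $H$ and $I$.

Section~\ref{sec:it} states the information-theoretic bounds, and Section~\ref{sec:alg} presents the algorithms. The proofs are in Section~\ref{sec:proofs}, with three elementary lemmas in the appendices.

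\section{Information-theoretic bounds}\label{sec:it}

We measure accuracy by the permutation-invariant Hamming distance
\[
 \Ham^*(\bZ,\hat\bZ)=\min_{\pi}\#\{i:\pi(Z_i)\ne\hat Z_i\},
\]
where $\pi$ ranges over the permutations of $[K]$. The minimax risk is
\[
 \cR_N=\inf_{\hat\bZ}\sup_{\cP}\E\,\Ham^*(\bZ,\hat\bZ(\bX)).
\]
We say that \emph{exact recovery} is possible if $\cR_N\to0$, and that \emph{almost exact recovery} is possible if $\cR_N/N\to0$.

\begin{theorem}\label{thm:lower}
There are constants $A_0,c_0,c>0$, depending only on $d$, such that the following holds. If $A\ge A_0$, $N\ge2K$ and
\begin{equation}\label{eq:range}
 2\le K\le(c_0/\Delta)^{(d+1)(D-d)},
\end{equation}
then
\[
 \cR_N\ge cN\,(\psi(\sigma)\wedge1).
\]
The bound holds even for estimators that know the flats and the latent laws.
\end{theorem}

A condition like \eqref{eq:range} is needed for $\cP$ to be nonempty, because flats form a manifold of dimension $(d+1)(D-d)$. The next theorem shows that no arrangement has much more overlap than the one used to prove Theorem~\ref{thm:lower}.

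\begin{theorem}\label{thm:overlap}
For every $\eps>0$ there is $C=C(d,\rho,A,\eps)$ such that the following holds in every dimension $D$. Let $S_1,\dots,S_K\in\cA$ satisfy Assumption~\ref{ass:sep}. Let $\nu_k$ be measures of mass at most one on $S_k\cap\Ball(0,1)$ that satisfy Assumption~\ref{ass:reg}. Then, for $0<r\le1$,
\[
 \frac1K\sum_{k=1}^K\nu_k\Bigl\{x:\min_{l\ne k}\dist(x,S_l)\le r\Bigr\}
 \le Cr^{-\eps}(\log2K)^C\,\psi(r).
\]
\end{theorem}

\begin{remark}[The factor in $\log K$]
This factor cannot be dropped in high dimension, as a Perron tree example shows. For $v\in\{0,1\}^m$, take the uniform law on the segment
\[
 t\mapsto\tfrac12\bigl(t,\ m^{-1/2}((t-j/m)v_j)_{j\le m}\bigr),\qquad t\in[0,1].
\]
Here $K=2^m$, $\Delta\asymp m^{-1/2}$ and $d=\rho=1$. Flipping the bit $v_j$ with $j/m$ nearest to $t$ shows that every latent point is within $r=m^{-3/2}$ of another line. Yet $\psi(r)\asymp m^{-1/2}$.
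\end{remark}

\section{Algorithms}\label{sec:alg}

\subsection{Greedy hypergraph method}

For a set $e$ of $d+1$ indices, let $T_e$ be the affine hull of $\{X_j:j\in e\}$. Almost surely it is a flat, and we call it a \emph{candidate} if $T_e\in\cA$. Given a threshold $\tau$, define the \emph{link} of $e$ by
\[
 L(e)=\{i\in[N]:\dist(X_i,T_e)\le\tau\}.
\]
The sets $e\cup\{i\}$ with $i\in L(e)\setminus e$ form a geometric hypergraph. For $d=1$ its hyperedges are nearly collinear triples. The algorithm peels off large links one at a time.

\begin{algorithm}[H]
\small
\caption{Greedy hypergraph method}\label{alg:greedy}
\begin{algorithmic}[1]
\Require Points $X_1,\dots,X_N$, number of flats $K$, separation $\Delta$, threshold $\tau$
\Ensure Membership vector $\hat\bZ\in[K]^N$
\State Set $\cT=\emptyset$ and $V=[N]$.
\For{each candidate $T_e$, in any order}
\If{$|\cT|<K$, $|L(e)\cap V|\ge N/(2K)$, and $\delta(T_e,T)\ge\Delta/3$ for all $T\in\cT$}
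\State Add $T_e$ to $\cT$ and remove $L(e)$ from $V$.
\EndIf
\EndFor
\State Label each point by a nearest flat in $\cT$ (arbitrarily if $\cT=\emptyset$).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
There are $C_0,c>0$, depending only on $d,\rho,A$, such that the following holds. Suppose that Assumptions~\ref{ass:sep} and~\ref{ass:reg} hold, that $N\ge C_0K\log K$, and that $\bs:=\sigma\sqrt D\le1/2$. Then, for every $\eps>0$, Algorithm~\ref{alg:greedy} with $\tau=\bs\log(1/\bs)$ satisfies
\[
 \E\,\Ham^*(\bZ,\hat\bZ)\le C\bs^{-\eps}(\log2K)^C\,N\psi(\bs)+e^{-cN/K},
\]
where $C=C(d,\rho,A,\eps)$.
\end{theorem}

\begin{remark}[Computational complexity]
There are at most $N^{d+1}$ candidates, and each is processed with $O(ND)$ arithmetic operations. The total cost is $O(N^{d+2}D)$. For lines in the plane this equals the cost of the two-line method of \cite{AAKL}.
\end{remark}

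\begin{remark}[Constant separation]
If $\Delta$ is a constant, then $\psi(\bs)\asymp\bs^\rho$ for every $K$. As $K\to\infty$, the algorithm therefore achieves almost exact recovery once $\bs\le(\log K)^{-C'}$ for a large enough constant $C'$. Summing the pairwise overlaps would require $\bs\ll K^{-1/\rho}$.
\end{remark}

\subsection{Least squares method in arbitrary dimension}

Algorithm~\ref{alg:greedy} fits each flat through $d+1$ points, so it pays for the full length $\sigma\sqrt D$ of the noise vectors. Fitting all points at once avoids this cost. Let $\sigma\le1/2$, and let $\cG$ be a $\sigma$-net of $(\cA,\delta)$ of minimal size. A flat is a Lipschitz function of a base point and an orthonormal frame, so $\log|\cG|\le CD\log(1/\sigma)$.

\begin{algorithm}[H]
\small
\caption{Separated least squares}\label{alg:ls}
\begin{algorithmic}[1]
\Require Points $X_1,\dots,X_N$, number of flats $K$, separation $\Delta$, net $\cG$
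\Ensure Membership vector $\hat\bZ\in[K]^N$
\State Among the $(\Delta/3)$-separated sets $\cT\subset\cG$ with $1\le|\cT|\le K$, find a minimizer $\hat\cT$ of $\sum_i\min_{T\in\cT}\dist(X_i,T)^2$.
\State Label each point by a nearest flat in $\hat\cT$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ls}
Fix $\eps\in(0,1)$ and let $\sigma\to0$, with no restriction on $D$. If
\[
 \psi(\sigma)\le\sigma^\eps,\qquad\log K\le\sigma^{-o(1)},\qquad N\gg KD\log(1/\sigma),
\]
then Algorithm~\ref{alg:ls} satisfies $\sup_\cP\E\,\Ham^*(\bZ,\hat\bZ)=o(N)$.
\end{theorem}

Together, the theorems locate the recovery thresholds.

\begin{corollary}\label{cor:main}
Let $A\ge A_0$, let $K$ satisfy \eqref{eq:range}, let $N\to\infty$ and $\sigma\to0$, and fix $\eps\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $D\le\sigma^{-o(1)}$ and $N\ge C_0K\log K$, then
\[
 cN(\psi(\sigma)\wedge1)\le\cR_N\le\sigma^{-o(1)}N(\psi(\sigma)\wedge1)+e^{-cN/K}.
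\]
Exact recovery is possible if $N\psi(\sigma)\le\sigma^\eps$, and impossible unless $N\psi(\sigma)\to0$.
\item Suppose that $K\gtrsim\Delta^{-(d+1)}$. Assume either the conditions of (i), or that $\log K\le\sigma^{-o(1)}$ and $N\gg KD\log(1/\sigma)$. Then almost exact recovery is possible if $\Delta\ge\sigma^{(1-\eps)\rho/(d+1)}$, and impossible if $\Delta\lesssim\sigma^{\rho/(d+1)}$.
\end{enumerate}
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Information-theoretic analysis}

We prove Theorem~\ref{thm:lower} with a lattice of flats. Its intersections lie over rational hyperplanes of $\R^d$, and these are spread evenly enough to carry a regular measure.

\subsubsection{The arrangement}

Put $\Delta'=C\Delta$ and $L=\lfloor1/\Delta'\rfloor$. Condition \eqref{eq:range} forces $\Delta\le c_0$, so for small $c_0$ we have $L\ge2d+2$ and $L\ge c_0/\Delta$. Consider the graphs of the maps
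\[
 t\mapsto\bigl(\Delta'\langle m,(1,t)\rangle,\ g(t)\bigr)\in\R\times\R^{D-d-1},\qquad t\in\R^d.
\]
Here $m\in[L]^{d+1}$, and $g$ ranges over a maximal $\Delta'$-separated set of affine maps with $\|g\|\le1$. By a volume comparison there are at least $L^{(d+1)(D-d-1)}$ choices of $g$, so there are at least $K$ graphs.

Shrink $\R^D$ by a factor depending only on $d$, so that the parts of the graphs over $[-14,14]^d$ lie in the unit ball. The maps have bounded slopes, and any two differ by at least $\Delta'$ somewhere on $[0,1]^d$. By \eqref{eq:lip}, the resulting flats are $\Delta$-separated if $\Delta'/\Delta$ is a large enough constant.

Let $L_0=L\wedge\lfloor K^{1/(d+1)}\rfloor$ and $q=\lfloor L_0/(2d+2)\rfloor$. Assume for now that $q\ge1$, so that $q^{d+1}\asymp K_*$. A \emph{block} consists of the flats with a common $g$ and with $m\in[L_0]^{d+1}$. If $L_0<L$, we select one block. If $L_0=L$, we select $\lfloor K/L^{d+1}\rfloor$ blocks. In both cases the blocks contain between $cK$ and $K$ flats. We add arbitrary further graphs to reach exactly $K$.

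\subsubsection{The latent laws}

Put $s=q^{-(d+1)}$. By Dirichlet's theorem, every $t\in[0,1]^d$ admits $h=(h_0,h')\in\Z\times\Z^d$ with
\[
 0<|h'|_\infty\le q,\qquad|\langle h,(1,t)\rangle|\le q^{-d}.
\]
Necessarily $|h|_\infty\le(d+1)q\le L_0/2$. A given $h'\neq0$ serves a set of $t$ of measure at most $2q^{-d}$, and at most $(q/4)^d$ nonzero vectors have $|h'|_\infty\le q/12$. Hence, for a set of $t$ of measure at least $1/2$, we have $|h'|_\infty>q/12$. Each such $t$ is within $12s$ of the hyperplane $\{\langle h,(1,\cdot)\rangle=0\}$.

Take a maximal $30s$-separated set of these $t$, and project each onto its hyperplane. This gives $\gtrsim s^{-d}$ points $z_j$ at mutual distances at least $6s$, where $z_j$ lies on a hyperplane $H_j$ with integer vector $h^j$. Define
\[
 w=\frac{\sigma}{\Delta q}\wedge s^{1/\rho},\qquad
 \gamma=\frac{w^\rho}{s},\qquad
 P_j=\{t:|t-z_j|\le s,\ \dist(t,H_j)\le w\}.
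\]
Then $w\le s$, $\gamma\le1$ and $\gamma\asymp\psi(\sigma)\wedge1$.

Let $\mu_0$ be the average of the uniform laws on the plates $P_j$. A ball of radius $u\ge s$ has $\mu_0$-mass at most $1\wedge Cu^d$. A ball of radius $u\le s$ has $\mu_0$-mass at most $Csu^{d-1}(1\wedge u/w)$. In both cases its $\gamma\mu_0$-mass is at most $Cu^{d-1+\rho}$. Let $\nu_k$ be the lift to $S_k$ of
\[
 \mu=\gamma\mu_0+(1-\gamma)\operatorname{Unif}[0,1]^d.
\]
Then Assumption~\ref{ass:reg} holds with a constant $A_0(d)$.

For each $j$, join $m$ to $m+h^j$ whenever both lie in the same block. These edges form disjoint paths, and there are at least $cK$ edges because $|h^j|_\infty\le L_0/2$. So they contain a matching $M_j$ that covers at least $cK$ flats. Over a point $t\in P_j$, the latent points of two matched flats are at distance at most $C\Delta qw\le C\sigma$.

If $\lfloor L_0/(2d+2)\rfloor=0$, then $K<(2d+2)^{d+1}$. In this case we set $q=s=1$, use the single plate with $z_1=0$ and $h^1=(0,1,0,\dots,0)$, and select any $K$ graphs that include a pair $m,m+h^1$ with a common $g$. The conclusions about $\gamma$, $\nu_k$ and $M_1$ remain valid.

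\subsubsection{Proof of Theorem \ref{thm:lower}}

We construct a second label $Z_i'$, independently for each $i$. Suppose that the parameter $t$ of $U_i$ was drawn from the plate $P_j$, and that $Z_i=k$ is matched to $l$ in $M_j$. Let $\phi_k,\phi_l$ be the Gaussian densities of the observation given $t$ and the respective label. We set $Z_i'=l$ with probability $\frac12(1\wedge\phi_l(X_i)/\phi_k(X_i))$. In all other cases we set $Z_i'=Z_i$.

Given $(j,t)$, the event $\{Z_i=k,Z_i'=l\}$ has density $(\phi_k\wedge\phi_l)/(2K)$ in $X_i$. This is symmetric in $k$ and $l$, so $(Z_i',X_i)$ has the same law as $(Z_i,X_i)$. The two Gaussian means differ by at most $C\sigma$, so $\int\phi_k\wedge\phi_l\ge c$. It follows that $\P(Z_i'\ne Z_i)\ge c\gamma$, and Lemma~\ref{lem:coupling} gives $\cR_N\ge cN\gamma$. \qed

\subsection{Bounds on overlap probabilities}

\subsubsection{An incidence bound for separated affine maps}

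For $\lambda=2^{-j}$, let $\cD_i$ be the partition of $[0,1)^d$ into half-open cubes of side $\lambda^i$. The next proposition bounds the number of cubes on which a typical map nearly agrees with many others.

\begin{proposition}\label{prop:inc}
For every $\eps\in(0,1)$ there are $\lambda=2^{-j}$ and $C$, depending only on $d$ and $\eps$, with the following property. Let $\cF$ be a family of at most $K$ affine maps $\R^d\to\R^D$ that is $\Delta$-separated in $\|\cdot\|$. Let $\theta\ge\Delta$, let $J\ge0$, and put $s=\lambda^J$. Suppose that $\Omega\subset\cF\times\cD_J$ is a disjoint union of \emph{cells} $\cC\times\{Q\}$, each satisfying
\[
 |\cC|\ge2s^{-\eps}\qquad\text{and}\qquad\|f-g\|_Q\le s\theta\quad\text{for all }f,g\in\cC.
\]
Then
\[
 |\Omega|\le C(\log2K)^C\,K\,s^{1-d-2\eps}\,(\theta/\Delta)^{d+1+\eps}.
\]
\end{proposition}

The proof tracks the uncertainty about a random map that remains after it is observed approximately on one cube. Observations on $d+1$ cubes in general position determine its slope much more accurately. An entropy inequality turns this into a random walk, in which the accuracy improves with probability $1/(d+1)$ at each scale where such cubes are available. If $\Omega$ is too large, there are so many of these scales that the walk passes the separation $\Delta$. Then no uncertainty remains, which is impossible because the cells are large.

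\begin{proof}
We may assume that $\Omega\neq\emptyset$. Put $p=1/(d+1)$, and choose $\alpha\in(0,p/3)$ with $1/(p-3\alpha)\le d+1+\eps$. Let $\ell=\lceil(d+1)/\alpha\rceil$ and $M=C_d/\alpha^2$, where $C_d\ge6$ is a large constant depending on $d$. Finally, take $j$ so large that $\lambda^{-\eps}\ge\max\{M,2(dj+1)\}$. In particular,
\begin{equation}\label{eq:consts}
 6\le C_d\lambda^{-d}\le\lambda^{-\alpha\ell}.
\end{equation}

\emph{Step 1: uniform branching.}
View $\Omega$ as the set of leaves of a forest whose nodes at level $i$ are pairs $(f,Q)$ with $Q\in\cD_i$. For $i=J-1,\dots,0$ in turn, sort the surviving nodes at level $i$ into $dj+1$ classes by the dyadic size of their number of children. Keep the class with the most leaves, and delete children until each of its nodes has the same number $b_i$ of them. Each round keeps a fraction at least $1/(2(dj+1))\ge\lambda^\eps$ of the leaves. We obtain $\Omega'\subset\Omega$ with $|\Omega'|\ge s^\eps|\Omega|$.

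Call the level $i$ \emph{wide} if $b_i\ge M\lambda^{1-d}$, and let $J_0$ be the number of wide levels. Since $b_i\le\lambda^{-d}$ always, and $M^J\le s^{-\eps}$,
\begin{equation}\label{eq:count}
 |\Omega|\le s^{-\eps}K\prod_{i<J}b_i\le Ks^{1-d-2\eps}\lambda^{-J_0}.
\end{equation}
It remains to bound $J_0$.

\emph{Step 2: residual entropy.}
Let $(f,Q_J)$ be uniform on $\Omega'$, and let $Q_i\in\cD_i$ be the cube containing $Q_J$. Given $(f,Q_i)$, the cube $Q_{i+1}$ is uniform among $b_i$ children of $Q_i$.

Let $W$ be a finite-valued random variable, jointly distributed with a copy of $(f,Q_i)$. Call $W$ an \emph{$(i,u)$-observation} if $W$ determines $Q_i$ and if, given any value of $W$, the support of $f$ has diameter at most $\lambda^iu$ in $\|\cdot\|_{Q_i}$. Define
\[
 F_i(u)=\sup\{H(f\mid W):W\text{ is an }(i,u)\text{-observation}\}.
\]
The function $F_i$ is nondecreasing, and
\begin{equation}\label{eq:bdry}
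 F_i(u)\le\log K,\qquad F_i(u)=0\ \text{ if }2u<\Delta,\qquad F_J(\theta)\ge\log2.
\end{equation}
For the second claim, Lemma~\ref{lem:geom}(a) shows that each conditional support has diameter at most $2u$ in $\|\cdot\|$, so it is a single map. For the third, let $W$ be the cell containing $(f,Q_J)$. There are at most $s^\eps|\Omega|/2\le|\Omega'|/2$ cells, so $H(f\mid W)=\log|\Omega'|-H(W)\ge\log2$.

\emph{Step 3: the recursion.}
We claim that, if $i'\le i-\ell$ and $i'$ is wide, then
\begin{equation}\label{eq:rec}
 F_i(u)\le e^{\alpha^2}\Bigl[(1-p)\,F_{i'}(6u)+p\,F_{i'}\bigl(\lambda^{(1-\alpha)\ell}u\bigr)\Bigr].
\end{equation}
Let $W$ be an $(i,u)$-observation, and write $Q=Q_{i'}$. Given $(f,Q)$, draw $W_0,\dots,W_d$ independently from the conditional law of $W$. Each $W_a$ determines $Q$. Put $\vec W=(W_0,\dots,W_d)$. Then
\begin{align*}
 H(\vec W\mid f,Q)&=(d+1)H(W\mid f,Q),\\
 H(\vec W\mid Q)&\le H(W_0\mid Q)+\sum_{a=1}^dH(W_a\mid W_0,Q)\\
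 &=(d+1)H(W\mid Q)-d\,I(W_0;W_1\mid Q).
\end{align*}
Subtracting gives
\begin{equation}\label{eq:submod}
 I(f;\vec W\mid Q)\le(d+1)I(f;W\mid Q)-d\,I(W_0;W_1\mid Q).
\end{equation}

To bound the last term, draw $f'$ from the conditional law of $f$ given $W_1$, conditionally independently of all other variables. Then $(f',Q)$ is a copy of $(f,Q)$. By Lemma~\ref{lem:geom}(a), two maps that are possible values of $f$ given the same value of some $W_a$ differ by at most $2\lambda^{i'}u$ on $Q$. Two possible values of $f'$ given $W_0$ are joined by three such comparisons: through a value of $W_1$, through $W_0$, and through another value of $W_1$. Thus $W_0$ is an $(i',6u)$-observation of $f'$. By the data processing inequality,
\[
 I(W_0;W_1\mid Q)\ge I(W_0;f'\mid Q)\ge H(f\mid Q)-F_{i'}(6u).
\]
Insert this into \eqref{eq:submod}. The terms $H(f\mid Q)$ cancel, and we get
\begin{equation}\label{eq:bush}
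 (d+1)H(f\mid W)\le d\,F_{i'}(6u)+H(f\mid\vec W).
\end{equation}

Let $t_a$ be the lower corner of the cube of $\cD_i$ determined by $W_a$. Let $E$ be the event that, for some $a\ge1$, the point $t_a$ is within $\lambda^{i'+1}$ of the affine hull of $t_0,\dots,t_{a-1}$. This event is determined by $\vec W$. At most $(C_d/d)\lambda^{1-d}$ children of $Q$ come within $\lambda^{i'+1}$ of a given hyperplane. Given $(f,W_0,\dots,W_{a-1})$, the child containing $t_a$ is uniform among $b_{i'}\ge M\lambda^{1-d}$ children. Hence
\begin{equation}\label{eq:deg}
 \P(E\mid f,W_0)\le\alpha^2.
\end{equation}

Outside $E$, the matrix with columns $\lambda^{-i'}(t_a-t_0)$ has entries in $[-1,1]$ and determinant at least $\lambda^d$ in absolute value. By Cramer's rule, every affine map $h$ then satisfies $\|h\|_Q\le C_d\lambda^{-d}\max_a|h(t_a)|$. By \eqref{eq:consts}, two possible values of $f$ given $\vec W$ therefore differ on $Q$ by at most
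\[
 \lambda^{-\alpha\ell}\lambda^iu\le\lambda^{i'}\lambda^{(1-\alpha)\ell}u.
\]
Let $W^*$ equal $\vec W$ outside $E$ and $(\vec W,f)$ on $E$. We have shown that $W^*$ is an $(i',\lambda^{(1-\alpha)\ell}u)$-observation. Write $P(\cdot\mid\cdot)$ for conditional mass functions. Applying Gibbs' inequality for each value of $\vec W$ in $E$, and then \eqref{eq:deg}, we obtain
\begin{align*}
 H(f\mid\vec W)&=H(f\mid W^*)+\E\Bigl[1_E\log\frac1{P(f\mid\vec W)}\Bigr]\\
 &\le H(f\mid W^*)+\E\Bigl[1_E\log\frac1{P(f\mid W_0)}\Bigr]\\
 &\le F_{i'}\bigl(\lambda^{(1-\alpha)\ell}u\bigr)+\alpha^2H(f\mid W).
\end{align*}
Combine this with \eqref{eq:bush}, use $(d+1)/(d+1-\alpha^2)\le e^{\alpha^2}$, and take the supremum over $W$. This proves \eqref{eq:rec}.

\emph{Step 4: iteration.}
Let $m=\lfloor J_0/\ell\rfloor$. Starting at level $J$, apply \eqref{eq:rec} $m$ times, passing through every $\ell$th wide level in decreasing order. With $\xi\sim\operatorname{Bin}(m,p)$, the relations \eqref{eq:bdry} give
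\[
 \log2\le e^{\alpha^2m}\,\log K\;\P\bigl(2\cdot6^m\lambda^{(1-\alpha)\ell\xi}\,\theta\ge\Delta\bigr).
\]
If $\xi\ge(p-\alpha)m$, then $6^m\lambda^{(1-\alpha)\ell\xi}\le\lambda^{(p-3\alpha)\ell m}$ by \eqref{eq:consts}. Hoeffding's inequality gives $\P(\xi<(p-\alpha)m)\le e^{-2\alpha^2m}$. Consequently,
\[
 \text{either}\quad2\lambda^{(p-3\alpha)\ell m}\theta\ge\Delta
 \qquad\text{or}\quad\log2\le e^{-\alpha^2m}\log K.
\]
In the first case $\lambda^{-\ell m}\le(2\theta/\Delta)^{d+1+\eps}$. In the second, $\lambda^{-\ell m}\le(\log_2K)^C$. Since $J_0\le\ell m+\ell$, the proposition follows from \eqref{eq:count}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:overlap}}

We prove the bound with $5\eps$ in place of $\eps$, for $\eps\in(0,1)$. Since $\psi(r)\ge(r/\Delta)^\rho$, we may assume that $r/\Delta$ is smaller than any given constant.

\emph{Step 1: a common parametrization.}
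Let $G$ be a $d\times D$ standard Gaussian matrix, and let the columns of $V_k$ be an orthonormal basis for the directions of $S_k$. Call $k$ \emph{tame} if $\|GV_k\|_{\rm op}$, $\|(GV_k)^{-1}\|_{\rm op}$ and $|Ga_{S_k}|$ are all at most $\Lambda$. The matrix $GV_k$ is $d\times d$ standard Gaussian. We can therefore choose $\Lambda=\Lambda(d)$ so that each $k$ is tame with probability at least $0.9$, and so that $\P(|Gv|\le\Lambda|v|)\ge0.9$ for each $v\in\R^D$.

Put $\chi(x)=Gx/(8\Lambda)+(\frac12,\dots,\frac12)$. For tame $k$, the map $\chi$ sends $a_{S_k}$ and $S_k\cap\Ball(0,1)$ into $[0,1)^d$. Let $f_k\colon\R^d\to S_k$ be the inverse of $\chi|_{S_k}$. Its linear part has singular values in $[8,8\Lambda^2]$, and $\|f_k\|\le C$. By Lemma~\ref{lem:geom}(c), the family $\cF$ of these maps is $c\Delta$-separated. For $f=f_k$, let $\mu_f$ be the image of $\nu_k$ under $\chi$. It satisfies Assumption~\ref{ass:reg} with a constant $C$.

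Suppose that $x\in S_k$, $x'\in S_l$ and $|x-x'|\le r$. With probability at least $0.7$, both $k$ and $l$ are tame and $|G(x-x')|\le\Lambda r$. In that case
\[
 |f_k(\chi x)-f_l(\chi x)|\le|x-x'|+|f_l(\chi x')-f_l(\chi x)|\le r':=(1+\Lambda^2)r.
\]
Define $I_{fg}=\{t\in[0,1)^d:|f(t)-g(t)|\le r'\}$. By Fubini's theorem, we can fix $G$ so that
\begin{equation}\label{eq:chart}
 \sum_k\nu_k\Bigl\{x:\min_{l\ne k}\dist(x,S_l)\le r\Bigr\}
 \le2\sum_{f\in\cF}\mu_f\Bigl(\bigcup_{g\ne f}I_{fg}\Bigr).
\end{equation}

\emph{Step 2: pairs at a given distance.}
Fix a power of two $\theta\in[c\Delta,C]$. Call $g$ a \emph{neighbor} of $f$ if $\theta/2<\|f-g\|\le\theta$, and let $E_f$ be the union of $I_{fg}$ over the neighbors of $f$. Take $\lambda$ from Proposition~\ref{prop:inc}. Let $w$ be the smallest of $1,\lambda,\lambda^2,\dots$ that is at least $r'/\theta$, so that $w\asymp r/\theta$. By Lemma~\ref{lem:geom}(b), for a neighbor $g$ and a cube $Q$ of side $s\ge w$,
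\begin{equation}\label{eq:slab}
 \mu_f(I_{fg}\cap Q)\le Cs^{d-1}w^\rho.
\end{equation}
In particular, $\sum_f\mu_f(E_f)\le CK^2w^\rho$.

For a second bound, put $B=2w^{-\eps}$. Let $Q\in\cD_J$ have side $s\in[w,1]$. Call $(f,Q)$ \emph{heavy} if $Q$ meets $I_{fg}$ for at least $B$ neighbors $g$, and \emph{light} otherwise. Let $h_s$ be the number of heavy pairs of side $s$. If $Q$ meets $I_{fg}$ for a neighbor $g$, then
\[
 \|f-g\|_Q\le r'+2ds\theta\le\eta:=3ds\theta.
\]
For each $Q$, choose a maximal set of maps $f$ with $(f,Q)$ heavy whose mutual $\|\cdot\|_Q$-distances exceed $2\eta$. Assign every map of $\cF$ within $2\eta$ of this set to a nearest member. The resulting classes are disjoint, have diameter at most $4\eta$, and cover every $f$ for which $(f,Q)$ is heavy. Each class contains the $\eta$-ball around its center, so it has at least $B\ge2s^{-\eps}$ members. Proposition~\ref{prop:inc}, with $c\Delta$ and $12d\theta$ in place of $\Delta$ and $\theta$, gives
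\begin{equation}\label{eq:heavy}
 h_s\le C(\log2K)^CKs^{1-d-2\eps}(\theta/\Delta)^{d+1+\eps}.
\end{equation}

Fix $f$ and follow the cubes containing a point of $E_f$, from side $1$ down to side $w$. Either the unit cube is light, or the point lies in a light child of a heavy cube, or it lies in a heavy cube of side $w$. By \eqref{eq:slab}, a light cube of side $s$ contributes at most $CBs^{d-1}w^\rho$ to $\mu_f(E_f)$. Any cube of side $w$ contributes at most $Cw^{d-1+\rho}$. A cube has $\lambda^{-d}\le C$ children. Hence, by \eqref{eq:heavy},
\begin{align*}
 \sum_f\mu_f(E_f)&\le CBw^\rho\Bigl(K+\sum_{w\le s\le1}s^{d-1}h_s\Bigr)\\
 &\le C(\log2K)^CKw^{\rho-3\eps}(\theta/\Delta)^{d+1+\eps}.
\end{align*}

\emph{Step 3: summation.}
Put $y=(\theta/\Delta)^{d+1}\le C\Delta^{-(d+1)}$. Both $1/w$ and $\theta/\Delta$ are at most $C/r$, so the two bounds of Step 2 give
\[
 \frac1K\sum_f\mu_f(E_f)\le Cr^{-4\eps}(\log2K)^C\,(K\wedge y)\,y^{-\rho/(d+1)}\Bigl(\frac r\Delta\Bigr)^\rho.
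\]
Moreover,
\[
 (K\wedge y)\,y^{-\rho/(d+1)}\le(K\wedge y)^{1-\rho/(d+1)}\le CK_*^{1-\rho/(d+1)}.
\]
There are at most $C\log(2/\Delta)\le Cr^{-\eps}$ values of $\theta$. Summing over them and using \eqref{eq:chart} completes the proof. \qed

\subsubsection{Overlap with a fitted family}

Let $\cT$ be a family of flats. We say that $\cT$ \emph{captures} the index $i$ at radius $r$ if some $T\in\cT$ satisfies
\[
 \dist(U_i,T)\le r\qquad\text{and}\qquad\delta(T,S_{Z_i})\ge\Delta/6.
\]

\begin{lemma}\label{lem:capture}
Let $\cT\subset\cA$ be a deterministic $(\Delta/3)$-separated family of at most $K$ flats, and let $0<r\le1$. The probability that $\cT$ captures a given index at radius $r$ is at most
\[
 \beta(r):=Cr^{-\eps}(\log2K)^C\psi(r).
\]
\end{lemma}

\begin{proof}
The pairs $(S_k,T)$ with $\delta(S_k,T)<\Delta/6$ form a matching between the two families. Delete one member of each pair, independently and uniformly at random. The remaining flats are $(\Delta/6)$-separated, and there are at most $2K$ of them. Apply Theorem~\ref{thm:overlap} to them, giving the zero measure to the members of $\cT$. This changes $\psi$ by at most a constant factor. If $\delta(S_k,T)\ge\Delta/6$, then $S_k$ and $T$ both remain with probability at least $1/4$. Averaging over the deletions proves the claim.
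\end{proof}

\subsection{Analysis of the greedy algorithm}

Write $n=N/K$. Since $\log N=\log K+\log n$, taking $C_0$ large makes $n/\log N$ as large as we wish. We may assume that $\bs$ and $\tau/\Delta$ are smaller than any given constant, since otherwise the bound of Theorem~\ref{thm:greedy} exceeds $N$.

By Lemma~\ref{lem:geom}(d), there is $C_1\ge1$ such that, for $T\in\cA$,
\begin{equation}\label{eq:C1}
 \nu_k\{x:\dist(x,T)\le2\tau\}\le\tfrac1{50}\qquad\text{whenever }\delta(T,S_k)>C_1\tau.
\end{equation}
Put $C_2=2C_1+2$ and $\beta=\beta(C_2\tau)$. In this subsection, capture always refers to the radius $C_2\tau$.

Let $\cB$ be the set of indices $i$ such that $\sigma|Y_i|>\tau/2$, or such that $\dist(U_i,S_l)\le C_2\tau$ for some $l\ne Z_i$. By Gaussian concentration, the first event has probability at most $e^{-c\log^2(1/\bs)}\le\bs\le\beta$. The second means that the true family captures $i$. Hence
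\begin{equation}\label{eq:bad}
 \E|\cB|\le2N\beta.
\end{equation}

\subsubsection{Concentration of the links}

\begin{lemma}\label{lem:events}
With probability at least $1-e^{-cn}$, all of the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every cluster has between $0.9n$ and $1.1n$ points.
\item For every $k$, some candidate $T^k$ satisfies $\delta(T^k,S_k)\le\tau/2$.
\item For every $k$ and every candidate $T$ with $\delta(T,S_k)>C_1\tau$, at most $n/10$ indices satisfy $Z_i=k$ and $\dist(U_i,T)\le2\tau$.
\item For every $m\le K$, each $(\Delta/3)$-separated family of $m$ candidates captures at most $2N\beta+mn/10$ indices.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Chernoff bound, (i) fails with probability at most $2Ke^{-cn}$.

For (ii), condition on labels satisfying (i), and form at least $cn$ disjoint $(d+1)$-tuples within cluster $k$. Call a tuple good if each of its latent points is at distance at least $c'$ from the affine hull of the preceding ones, and each of its noise vectors has length at most $C\bs$. For suitable constants, the slab bound in Lemma~\ref{lem:geom}(b) and Markov's inequality show that a tuple is good with probability at least $1/2$. For a good tuple $e$, indexed by $0,\dots,d$, apply Lemma~\ref{lem:geom}(c) to
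\[
 f(t)=U_0+\sum_at_a(U_a-U_0),\qquad g(t)=X_0+\sum_at_a(X_a-X_0).
\]
This gives $\delta(T_e,S_k)\le C\bs\le\tau/2$, and $T_e\in\cA$ because $|X_0|\le2$. So (ii) fails with conditional probability at most $Ke^{-cn}$.

For (iii), condition on all variables indexed by the set $e$ that defines $T$. The remaining indices are independent, and by \eqref{eq:C1} their count has mean at most $n/50$. By Lemma~\ref{lem:conc}, the total count is at most $d+1+n/25+n/20\le n/10$, except with probability $e^{-n/20}$. There are at most $KN^{d+1}$ pairs $(k,e)$.

For (iv), condition on the variables indexed by the $m$ defining sets. By Lemmas~\ref{lem:capture} and~\ref{lem:conc}, the count is at most $m(d+1)+2N\beta+mn/20$, except with probability $e^{-mn/20}$. The total failure probability is at most $\sum_{m\ge1}(N^{d+1}e^{-n/20})^m$.

Since $n/\log N$ is large, the four failure probabilities sum to at most $e^{-cn}$.
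\end{proof}

\subsubsection{Proof of Theorem \ref{thm:greedy}}

Work on the event of Lemma~\ref{lem:events}. Call an accepted flat $T$ \emph{accurate for $k$} if $\delta(T,S_k)\le C_1\tau$, and \emph{spurious} if it is accurate for no $k$. Since $\tau/\Delta$ is small, accuracy defines a matching between the accepted flats and the clusters. A cluster is \emph{missed} if it has no accurate flat. Let $m$ be the number of spurious flats.

\emph{There are few spurious flats.}
Each spurious flat $T$ removed at least $n/2$ indices from $V$, and these sets are disjoint. If $T$ removed $i\notin\cB$, then $\dist(U_i,T)\le2\tau$. So either the spurious flats capture $i$, or $i$ belongs to the unique cluster $k$ with $\delta(T,S_k)<\Delta/6$. By (iii) and (iv),
\[
 \frac{mn}2\le|\cB|+\Bigl(2N\beta+\frac{mn}{10}\Bigr)+\frac{mn}{10},
\]
and hence $mn\le4(|\cB|+2N\beta)$. Let $\cN$ be the set of indices whose latent point is within $C_2\tau$ of a spurious flat. The same dichotomy, with (i) in place of (iii), gives $|\cN|\le2N\beta+1.2\,mn$.

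\emph{Clean points are labeled correctly unless their cluster is missed.}
Call $i$ \emph{clean} if $i\notin\cB\cup\cN$, and let $k=Z_i$. By \eqref{eq:lip}, the point $X_i$ is within $(C_1+\frac12)\tau$ of a flat that is accurate for $k$. Its distance to any other accepted flat exceeds $(C_2-C_1-1)\tau=(C_1+1)\tau$. Thus a clean index receives the label of its accurate flat if there is one. If its cluster is missed, it is never removed from $V$.

\emph{Few clusters are missed.}
If $K$ flats were accepted, exactly $m$ clusters are missed. Otherwise, let $k$ be a missed cluster. The candidate $T^k$ from (ii) was rejected for one of two reasons.

The first is that $\delta(T^k,T)<\Delta/3$ for an accepted flat $T$. Then $\delta(T,S_k)<\Delta/2$, so $T$ is spurious and determines $k$. This accounts for at most $m$ clusters.

The second is that fewer than $n/2$ indices of the link of $T^k$ were still in $V$. All clean indices of cluster $k$ lie in this link and remain in $V$. So at least $0.4n$ indices of the cluster belong to $\cB\cup\cN$.

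In all cases, at most $m+(|\cB|+|\cN|)/(0.4n)$ clusters are missed. Therefore
\[
 \Ham^*(\bZ,\hat\bZ)\le|\cB|+|\cN|+1.1n\Bigl(m+\frac{|\cB|+|\cN|}{0.4n}\Bigr)\le C(|\cB|+N\beta).
\]
By \eqref{eq:bad} and Lemma~\ref{lem:events}, the expected loss is at most $CN\beta+Ne^{-cn}$. The last term is at most $e^{-cn/2}$. Finally, $\psi(C_2\tau)\le C\psi(\bs)\log(1/\bs)$, and the logarithm is absorbed by adjusting $\eps$. \qed

\subsection{Proof of Theorem \ref{thm:ls}}

Since $\psi(\sigma)\to0$, we eventually have $\sigma\le\Delta/3$. Rounding the true flats to $\cG$ then gives a feasible family. Let $U_i^*$ be the projection of $U_i$ onto its rounded flat, so that $|U_i^*-U_i|\le\sigma$. Let $\hat U_i$ be the projection of $X_i$ onto its assigned flat in $\hat\cT$. We regard $\bX,\bY,\bU,\bU^*,\hat\bU$ as vectors in $\R^{ND}$, and we put $\kappa=KD\log(1/\sigma)$.

We first bound $|\hat\bU-\bU|$ by the usual argument for least squares over a union of linear models \cite{BiM}. Optimality gives $|\bX-\hat\bU|\le|\bX-\bU^*|$, that is,
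\[
 |\hat\bU-\bU^*|^2\le2\langle\bU-\bU^*+\sigma\bY,\ \hat\bU-\bU^*\rangle.
\]
Condition on $(\bZ,\bU)$. For each family and each labeling, the vector $\hat\bU-\bU^*$ lies in a fixed linear subspace $E$ of dimension at most $Nd+1$. There are at most $|\cG|^KK^N$ such subspaces. Writing $P_E$ for the orthogonal projection onto $E$, we get
\[
 |\hat\bU-\bU^*|\le2\sigma\sqrt N+2\sigma\max_E|P_E\bY|.
\]
Lemma~\ref{lem:conc} now yields
\begin{equation}\label{eq:denoise}
 \E|\hat\bU-\bU|^2\le C\sigma^2(N\log2K+\kappa).
\end{equation}

Let $r=\sigma^{1-\eps/3}$. Suppose that $|\hat U_i-U_i|\le r$ and that $\hat\cT$ does not capture $i$ at radius $r$. Then the flat assigned to $i$ is at $\delta$-distance less than $\Delta/6$ from $S_{Z_i}$. This relation is a matching between $\hat\cT$ and the true flats, so one permutation makes the labels of all such $i$ correct.

Apply Lemma~\ref{lem:capture} with $\eps/3$ to each of the at most $|\cG|^K$ feasible families. By Lemma~\ref{lem:conc}, the expected maximum number of captured indices is at most $2N\beta(r)+C\kappa$. Together with \eqref{eq:denoise} and Markov's inequality, this gives
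\[
 \frac1N\E\,\Ham^*(\bZ,\hat\bZ)
 \le C\Bigl(\sigma^{2\eps/3}\log2K+\sigma^{-2\eps/3}(\log2K)^C\psi(\sigma)+\frac\kappa N\Bigr).
\]
Each term tends to zero, uniformly over $\cP$. \qed

\subsection{Proof of Corollary \ref{cor:main}}

All lower bounds follow from Theorem~\ref{thm:lower}. For the upper bound in (i), we may assume that $\psi(\sigma)<1$, and hence that $\Delta>\sigma$. Then \eqref{eq:range} gives $\log K\le CD\log(1/\sigma)\le\sigma^{-o(1)}$. Since $\psi(\bs)=D^{\rho/2}\psi(\sigma)$, Theorem~\ref{thm:greedy} with arbitrarily small $\eps$ proves the bound. The additive term vanishes because $N/K\gtrsim\log N$. In (ii) we have $\psi(\sigma)\asymp\sigma^\rho/\Delta^{d+1}$, so the claim follows from (i) and Theorem~\ref{thm:ls}. \qed

\appendix

\section{Decision theory}

\begin{lemma}\label{lem:coupling}
Let $N\ge2K$, and let $(Z_i,Z_i',X_i)$, $i\in[N]$, be independent and identically distributed, with $Z_i$ uniform on $[K]$. Suppose that $(Z_i',X_i)$ has the same law as $(Z_i,X_i)$, and that $q_k:=\P(Z_i'\ne k\mid Z_i=k)\le1/2$ for all $k$. Then every estimator satisfies
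\[
 \E\,\Ham^*(\bZ,\hat\bZ(\bX))\ge\frac N8\,\P(Z_1'\ne Z_1).
\]
\end{lemma}

\begin{proof}
By the triangle inequality for $\Ham^*$ and the equality of laws, the left side is at least $\frac12\E\,\Ham^*(\bZ,\bZ')$. Let $N_k=\#\{i:Z_i=k\}$ and $R_k=\#\{i:Z_i=k,\ Z_i'\ne k\}$. Within cluster $k$, a permutation that fixes $k$ makes $R_k$ errors, and any other makes at least $N_k-R_k$. Hence
\[
 \Ham^*(\bZ,\bZ')\ge\sum_kR_k\wedge(N_k-R_k)\ge\sum_{k:N_k>0}\frac{R_k(N_k-R_k)}{N_k}.
\]
Given $N_k$, we have $R_k\sim\operatorname{Bin}(N_k,q_k)$. The right side therefore has mean at least
\[
 \sum_k\Bigl(\frac NK-1\Bigr)q_k(1-q_k)\ge\frac N{4K}\sum_kq_k=\frac N4\,\P(Z_1'\ne Z_1).\qedhere
\]
\end{proof}

\section{Concentration inequalities}

\begin{lemma}\label{lem:conc}
If each of $\Phi_1,\dots,\Phi_M$ is a sum of independent indicators with mean at most $\mu$, then
\[
 \P(\Phi_1\ge2\mu+y)\le e^{-y},\qquad\E\max_j\Phi_j\le2\mu+\log M.
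\]
If each of $\Phi_1,\dots,\Phi_M$ is chi-squared with at most $m$ degrees of freedom, then $\E\max_j\Phi_j\le2m+4\log M$.
\end{lemma}

\begin{proof}
In the first case $\E e^{\Phi_j}\le e^{(e-1)\mu}$, and in the second $\E e^{\Phi_j/4}\le2^{m/2}$. Apply Markov's inequality for the tail bound and Jensen's inequality for the maxima.
\end{proof}

\section{Geometric analysis}

\begin{lemma}\label{lem:geom}
Let $f,g,h\colon\R^d\to\R^D$ be affine, and let $S,T\in\cA$.
\begin{enumerate}[label=(\alph*)]
\item If $Q'\subset Q$ are axis-parallel cubes whose sides have ratio $R\ge1$, then $\|h\|_Q\le2R\|h\|_{Q'}$.
\item If $h\neq0$, the set $\{t\in[0,1]^d:|h(t)|\le r\}$ lies in a slab of width $Cr/\|h\|$. Moreover, suppose that a measure $\mu$ on $\R^d$ satisfies Assumption~\ref{ass:reg}. Then the intersection of a slab of width $O(w)$ with a cube of side $s\ge w$ has $\mu$-mass $O(s^{d-1}w^\rho)$.
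\item Suppose that $f$ maps into $S$, that $g$ maps into $T$, that $\|f\|\le b$, and that the singular values of the linear part of $f$ are at least $1/b$. Then $\delta(S,T)\le C(d,b)\|f-g\|$.
\item If $S\ne T$ and a probability measure $\nu$ on $S\cap\Ball(0,1)$ satisfies Assumption~\ref{ass:reg}, then $\nu\{x:\dist(x,T)\le r\}\le C(r/\delta(S,T))^\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may take the cubes to be closed. The homothety from $Q$ onto $Q'$ has a fixed point $y\in Q'$. So every point of $Q$ equals $Ry'-(R-1)y$ for some $y'\in Q'$, and the claim follows because $h$ is affine.

(b) We may assume that the set is nonempty and that $r\le\|h\|/2$. For a suitable unit vector $v$, the function $\langle v,h\rangle$ then varies by at least $\|h\|/2$ over the cube. Its gradient has length at least $\|h\|/(2\sqrt d)$, so $\{|\langle v,h\rangle|\le r\}$ is the required slab. For the second claim, cover the intersection by $O((s/w)^{d-1})$ balls of radius $w$.

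(c) Put $\eta=\|f-g\|$. The linear parts of $f$ and $g$ differ by at most $2\sqrt d\,\eta$ in operator norm. Hence $\|(I-P_T)P_S\|_{\rm op}\le2\sqrt d\,b\eta$. For projections of equal rank, this norm equals $\|P_S-P_T\|_{\rm op}$. Since $a_S=(I-P_S)f(0)$ and $a_T=(I-P_T)g(0)$, we also have $|a_S-a_T|\le b\|P_S-P_T\|_{\rm op}+\eta$.

(d) Let $f$ be a similarity from $[0,1]^d$ onto a cube of side $2$ in $S$ that contains $S\cap\Ball(0,1)$, and put $g=\pi_T\circ f$. Then $\dist(f(t),T)=|f(t)-g(t)|$, and $\|f-g\|\ge c\,\delta(S,T)$ by (c). The claim is trivial if $r\ge\delta(S,T)$. Otherwise it follows from (b), applied to $h=f-g$.
\end{proof}

\end{document}
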